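# Compressed Leaders and Golden–Thompson: A Short Proof for Online Learning of Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu and Li proved that *follow the compressed leader (FTCL)*, a strategy built on a random sketch of rank 3, learns the top eigenvector online with regret $O(\sqrt T\log^3(dT))$ in dimension $d$.

We give a short proof of their theorem, for the same algorithm and with a stronger conclusion: the regret is $O(\sqrt{T\log d})$, and every sketch rank works, including 1. The proof never differentiates a function of a matrix. After averaging over the sketch, the potential is a convex function of the eigenvalues and a concave function of their exponentials. These two properties suffice to run the classical Golden–Thompson argument. The same proof covers the exponential sketch of Carmon, Duchi, Sidford and Tian, and improves its constant.

## 1 Introduction

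Computing a top eigenvector becomes a learning problem when the matrix arrives one summand at a time. Fast strategies for this problem have been known since 2017, but their analyses are much harder than that of the slow strategy they replace. This paper shows that the analysis of the slow strategy carries over to them.

**Online Eigenvector Problem.** In iteration $k=1,\dots,T$, a player chooses a unit vector $w_k\in\mathbb R^d$, sees a symmetric matrix $0\preceq A_k\preceq I$, and gains $w_k^\top A_kw_k$. With $\Sigma_k=A_1+\dots+A_k$, the *regret* is
$$\lambda_{\max}(\Sigma_T)-\sum_{k=1}^T w_k^\top A_kw_k .$$
An *oblivious* adversary fixes all the matrices in advance. An *adaptive* adversary may choose $A_k$ using the past, but not the player's randomness in iteration $k$.

### 1.1 Known Results

**MMWU.** The matrix multiplicative weight update samples $w_k$ so that $\mathbb E[w_kw_k^\top]$ is proportional to $e^{\eta\Sigma_{k-1}}$. The Golden–Thompson inequality gives the optimal regret $O(\sqrt{T\log d})$ in a few lines [6]. However, every iteration needs a full eigendecomposition.

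**FTCL.** Allen-Zhu and Li [2] replace the exponential by a power $(cI-\eta\Sigma_{k-1})^{-q}$ and compress it with three Gaussian vectors. An iteration then costs polylogarithmically many linear solves. Their main theorem [2, Theorems 1 and 2] holds for even $q\ge3\log(2dT)$ and $0<\eta\le 1/(11q^3)$, with an absolute constant $C>1$. Against an oblivious adversary,
$$\sum_k\mathbb E[w_k^\top A_kw_k]\ \ge\ \big(1-C\eta q^5\log(dT)\big)\lambda_{\max}(\Sigma_T)-\frac4\eta .\tag{1.1}$$
Against an adaptive adversary, with probability at least $1-p$,
$$\sum_k w_k^\top A_kw_k\ \ge\ \Big(1-C\eta\big(q^5\log(dT)+\log\tfrac1p\big)\Big)\lambda_{\max}(\Sigma_T)-\frac5\eta .\tag{1.2}$$
The proof expands a noncommutative polynomial and loses several logarithmic factors in bounding the remainder.

**Exponential Sketch.** Carmon, Duchi, Sidford and Tian [9] play $w_k\propto e^{\eta\Sigma_{k-1}/2}u$ for a single Gaussian vector $u$, and obtain regret $O(\sqrt{T\log d})$. This is the simplest earlier route to guarantees of the form (1.1) and (1.2) that we know, and the work closest to ours. It concerns a different algorithm, and it relies on the second-order theory of spectral functions [12].

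| Analysis | Strategy | Rank | Expected regret | Tool for noncommutativity |
|---|---|---|---|---|
| [2] | FTCL | 3 | $O(\sqrt\Lambda\log^3(dT))$ | Markov brothers, Lieb–Thirring |
| [9] | exponential sketch | 1 | $\sqrt{12\Lambda\log(4d)}$ | Hessians of spectral functions |
| **Theorem 1** | FTCL | any | $O(\sqrt{\Lambda\log d})$ | majorization |
| **Theorem 4** | exponential sketch | 1 | $\sqrt{2\Lambda\log(4d)}$ | majorization |

Table 1: Analyses of compressed strategies. Here $\Lambda$ is a known upper bound on $\lambda_{\max}(\Sigma_T)$. One can always take $\Lambda=T$.

### 1.2 Our Main Results

We prove (1.1) and (1.2) for FTCL itself, with three improvements (Theorems 1 and 2):

- The factor $Cq^5\log(dT)$ becomes $q$.
- The learning rate $\eta$ is unrestricted, and $q$ need not grow with $T$.
- The sketch may have any rank $m\ge1$.

We also give a short proof of the bound on the number of linear solves (Theorem 3). The side result of [2], on Oja's algorithm with i.i.d. matrices, is independent of these theorems and is not treated here.

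### 1.3 Our Side Result: The Exponential Sketch

For the strategy of [9], our argument gives the usual MMWU bound with $\log d$ replaced by $\log(4d)$ (Theorem 4).

### 1.4 Other Related Works

Buzaglo, Garber, Hazan and Shamir [8] recently used complex analysis to show that Oja's algorithm with a random step size has regret $O(\sqrt{T\log d\log T})$ with linear memory. Their bounds assume an oblivious adversary and do not scale with $\lambda_{\max}(\Sigma_T)$, so they do not give guarantees of the form (1.1) or (1.2). Gong, Li, Wang and Zhang [11] extend the Golden–Thompson argument in another direction, to uncompressed potentials built from mixtures of exponentials.

### 1.5 Roadmap

Section 2 lists the standard facts we use. Section 3 compares the proofs, and Section 4 explains ours. Section 5 states the one matrix inequality we need. Sections 6 to 9 treat oblivious adversaries, adaptive adversaries, running time and the exponential sketch. The complete proof of Theorem 1 is in Appendices A to C.

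## 2 Notations and Preliminaries

Logarithms are natural, $t_+=\max\{t,0\}$, and $A\bullet B=\operatorname{Tr}(AB)$ for symmetric $A,B$. The vectors of eigenvalues and of diagonal entries of $M$ are $\lambda(M)$ and $\operatorname{diag}(M)$. The diagonal matrix with diagonal $y$ is $\operatorname{Diag}(y)$. Scalar functions act on vectors entrywise.

We write $x\prec y$ (majorization) if the vector $x$ is a convex combination of permutations of $y$. In that case $F(x)\le F(y)$ for every convex $F$ that is *symmetric*, meaning invariant under permutations of the coordinates.

We use four textbook facts. For the first three, see [7, Chapters II and V].

- **Hardy–Littlewood–Pólya.** $x\prec y$ if and only if $\sum_i x_i=\sum_i y_i$ and $\sum_i(x_i-s)_+\le\sum_i(y_i-s)_+$ for all $s\in\mathbb R$.
- **Schur.** $\operatorname{diag}(M)\prec\lambda(M)$ for every symmetric $M$.
- **Löwner.** If $M\preceq N$ are positive definite, then $\log M\preceq\log N$.
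- **Chebyshev.** If $a$ is bounded and nondecreasing, $b$ is nonincreasing, and $b(Z)$ is integrable, then $\mathbb E[a(Z)b(Z)]\le\mathbb E[a(Z)]\,\mathbb E[b(Z)]$.

We also use the majorization form of the Golden–Thompson inequality. It is classical (see [4, 5], and [10] for the history), and Appendix A includes a short proof.

**Fact 2.1.** *For symmetric $H$ and $B$, we have $\lambda(H+B)\prec\log\lambda(e^{H/2}e^Be^{H/2})$.*

## 3 Detailed Comparison to Prior Proofs

**The proof in [2]** has four main components:

1. a Woodbury expansion, whose higher-order terms are bounded by the Markov brothers' inequality [2, Lemma 5.1];
2. Lieb–Thirring estimates that supply the input to that inequality [2, Lemmas D.2 and D.4];
3. good events, whose indicators are carried through two potential lemmas [2, Sections 6.1–6.3];
4. a comparison of expectations that needs an inverse chi-squared variable to have finite mean, and hence needs rank 3 [2, Lemma D.3].

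Here the first two are replaced by a chain of three inequalities. The third disappears from the regret analysis. The fourth becomes one use of Chebyshev's inequality.

**The proof in [9]** differentiates the averaged potential twice as a function of a matrix. That Hessian involves divided differences over pairs of eigenvalues. It must be compared with the Hessian for MMWU and then controlled along the whole update. We differentiate only functions of a vector. For the strategy of [9], the only Hessian estimate we need is $0\preceq\operatorname{Diag}(\pi)-\pi\pi^\top\preceq\operatorname{Diag}(\pi)$ for a probability vector $\pi$.

**What we borrow.** The idea of averaging the potential over the sketch, and viewing the mean strategy as the gradient of a symmetric convex function, is from [9]. The FTCL potential is the quantity telescoped in [2], following [3]. The sign symmetry in Appendix C and the monotonicity of the weights in Appendix B are also used in [2]. Condition (5.1) below is a variant of the *differential consistency* of Abernethy, Lee and Tewari [1]. Our contribution is to show that this condition on vectors already implies the matrix inequality (Lemma 5.1), and that FTCL satisfies it (Lemma 6.2).

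## 4 High-Level Discussion of Our Techniques

**The Obstacle.** The analysis of MMWU rests on $\operatorname{Tr}e^{Y+B}\le\operatorname{Tr}(e^{Y/2}e^Be^{Y/2})$. To compress it along a Gaussian vector $u$, one would like to have
$$u^\top e^{Y+B}u\ \le\ u^\top e^{Y/2}e^Be^{Y/2}u .$$
Allen-Zhu and Li point out that this is false [2, Section 4], and they design their proof to avoid it.

**Step 1: Take expected logarithms.** The inequality becomes true after applying $\mathbb E\log$ to both sides. By rotation invariance, $\mathbb E\log(u^\top e^Hu)=F(\lambda(H))$, where $F(y)=\mathbb E\log\sum_iu_i^2e^{y_i}$. This $F$ is symmetric and convex, so Fact 2.1 applies.

**Step 2: Linearize.** The same $F$ is concave in the variables $e^{y_i}$. A tangent plane in those variables bounds the increase of the potential in terms of the player's expected gain, with no remainder to estimate.

**Step 3: Change the potential.** These steps use nothing else about $F$. The averaged FTCL potential is also symmetric and convex, and it turns out to be concave in the variables $e^{2qy_i}$. So Golden–Thompson applies to FTCL, although the algorithm contains no exponential.

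## 5 A Golden–Thompson Inequality for Potentials

For $K>0$, call $F:\mathbb R^d\to\mathbb R$ **$K$-stable** if it is symmetric, twice continuously differentiable, and satisfies
$$0\preceq\nabla^2F(y)\preceq K\operatorname{Diag}(\nabla F(y))\qquad\text{for all }y.\tag{5.1}$$

**Lemma 5.1.** *Let $F$ be $K$-stable and $Y=\operatorname{Diag}(y)$. Then for every symmetric $B$,*
$$F(\lambda(Y+B))\ \le\ F(y)+\frac1K\operatorname{Diag}(\nabla F(y))\bullet\big(e^{KB}-I\big).$$

The proof is in Appendix A.

## 6 Oblivious Adversary + Expected Regret

Algorithm 1 is the strategy of [2], which takes $m=3$.

> **Algorithm 1.** $\mathrm{FTCL}^{\rm obl}$, with rank $m$, even exponent $q$ and learning rate $\eta$.
>
> Draw independent $u_1,\dots,u_m\sim\mathcal N(0,I)$ and set $U=\frac1m\sum_ju_ju_j^\top$. For $k=1,\dots,T$:
>
> 1. Set $X_k=(c_kI-\eta\Sigma_{k-1})^{-q}$, where $c_k>\eta\lambda_{\max}(\Sigma_{k-1})$ solves $\operatorname{Tr}(X_kU)=1$.
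> 2. Diagonalize $X_k^{1/2}UX_k^{1/2}$, and play each unit eigenvector with probability equal to its eigenvalue.

**Theorem 1.** *Let $m\ge1$, $q\ge\max\{4,3\log d\}$ and $\eta>0$. Against an oblivious adversary, $\mathrm{FTCL}^{\rm obl}$ satisfies*
$$\sum_{k=1}^T\mathbb E[w_k^\top A_kw_k]\ \ge\ (1-q\eta)\lambda_{\max}(\Sigma_T)-\frac2\eta .$$

This implies (1.1). Indeed, an even $q\ge3\log(2dT)$ is at least 4, and $q\le q^5\log(dT)$ when $d\ge2$. When $d=1$ the regret is zero.

**Corollary 6.1.** *If $\lambda_{\max}(\Sigma_T)\le\Lambda$ and $\eta=\sqrt{2/(q\Lambda)}$, the expected regret is at most $\sqrt{8q\Lambda}$. For $d\ge2$ and the smallest admissible $q$, this is $O(\sqrt{\Lambda\log d})$.*

### 6.1 The Averaged Potential

In any fixed orthonormal basis, the diagonal entries $D_1,\dots,D_d$ of $U$ are independent with law $\chi^2_m/m$. They are positive almost surely. For $y\in\mathbb R^d$, define
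$$f_D(y)=\min_{c>\max_iy_i}\Big\{c+\frac1{q-1}\sum_i\frac{D_i}{(c-y_i)^{q-1}}\Big\},\qquad F(y)=\mathbb E f_D(y).\tag{6.1}$$
The expression in braces is strictly convex in $c$ and tends to infinity at both ends of its range. Its minimizer is therefore the unique $c$ at which the weights
$$\pi_i=D_i(c-y_i)^{-q}$$
sum to 1. When $\eta\Sigma_{k-1}=\operatorname{Diag}(y)$, this is exactly the equation for $c_k$ in Algorithm 1.

**Lemma 6.2.** *Let $q\ge4$. Then $F$ is $2q$-stable, $\nabla F=\mathbb E\pi$, and*
$$\max_iy_i\ \le\ F(y)\ \le\ \max_iy_i+\tfrac43d^{1/q}.$$

Appendix B proves the lemma. Appendix C obtains Theorem 1 by applying Lemma 5.1 to $F$ and summing over $k$.

## 7 Adaptive Adversary + High-Probability Regret

The variant $\mathrm{FTCL}^{\rm adv}$ of [2] draws a fresh $U$ in each iteration and is otherwise the same.

**Theorem 2.** *Let $m\ge1$, $q\ge\max\{4,3\log d\}$, $\eta>0$ and $p\in(0,1)$. Against an adaptive adversary, with probability at least $1-p$, $\mathrm{FTCL}^{\rm adv}$ satisfies*
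$$\sum_{k=1}^Tw_k^\top A_kw_k\ \ge\ \Big(1-\eta\big(q+\tfrac12\log\tfrac1p\big)\Big)\lambda_{\max}(\Sigma_T)-\frac3\eta .$$

**Corollary 7.1.** *If $\lambda_{\max}(\Sigma_T)\le\Lambda$ always, then suitable $q$ and $\eta$ give regret $O(\sqrt{\Lambda\log(d/p)})$ with probability at least $1-p$.*

Theorem 2 implies (1.2) in the same way that Theorem 1 implies (1.1). Its proof, in Appendix D, is the standard martingale reduction used in [2, 9].

## 8 Implementing FTCL

As in [2, Theorem 3], we measure the cost of an iteration by the number of linear systems solved. We treat each solve as exact.

**Theorem 3.** *Let $m\le3$, $0<\eta\le1$ and $p,\varepsilon\in(0,1)$, and let $q\ge3\log(2dT/p)$ be even. With probability at least $1-p$, in every iteration of either variant, the matrix $X_k^{1/2}UX_k^{1/2}$ can be computed in diagonalized form to trace-norm error $\varepsilon$. This takes $O(q\log(qT/\varepsilon))$ linear solves and $O(d)$ additional time per solve. Each system has the form $cI-\eta\Sigma_{k-1}$, with all eigenvalues in $(1/e,\ \eta T+e]$.*

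For $q=\Theta(\log(dT/p))$ the number of solves is polylogarithmic. The approximation costs at most an additive $\varepsilon T+p$ in Theorems 1 and 2. Both claims are proved in Appendix E.

## 9 The Exponential Sketch

**Theorem 4.** *Let $w_k$ be the normalization of $e^{\eta\Sigma_{k-1}/2}u$, where $u\sim\mathcal N(0,I)$. For every $\eta>0$, against an oblivious adversary,*
$$\sum_{k=1}^T\mathbb E[w_k^\top A_kw_k]\ \ge\ \Big(1-\frac\eta2\Big)\lambda_{\max}(\Sigma_T)-\frac{\log(4d)}\eta .$$

The corresponding bound in [9, Theorem 1] has $3\eta$ in place of $\eta/2$ and requires $\eta\le1/6$. The proof is in Appendix F. If $u$ is redrawn in each iteration, the reduction of Appendix D extends the result to adaptive adversaries.

## 10 Conclusions

Compression breaks the Golden–Thompson inequality for an individual sketch, but the inequality survives for the averaged potential. The analysis of a compressed strategy then reduces to checking (5.1), which is a condition on a function of $d$ real variables. For FTCL this gives the optimal order of regret at every sketch rank.

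# Appendix

## A Proof of Lemma 5.1

*Proof of Fact 2.1.* Put $M=e^{H/2}e^Be^{H/2}$. The two vectors have the same sum, since $\log\det M=\operatorname{Tr}(H+B)$. Replacing $H$ by $H-sI$ shifts both by $-s$, so it suffices to check the Hardy–Littlewood–Pólya inequality at $s=0$.

Obtain $N$ from $M$ by raising every eigenvalue below 1 to 1, and let $L=\log(e^{-H/2}Ne^{-H/2})$. Since $N\succeq M$ and $N\succeq I$, Löwner's theorem gives $L\succeq B$ and $L\succeq-H$. Thus $H+L$ dominates both $H+B$ and $0$, and
$$\sum_i\lambda_i(H+B)_+\le\operatorname{Tr}(H+L)=\log\det N=\sum_i\big(\log\lambda_i(M)\big)_+ .\qquad\square$$

*Proof of Lemma 5.1.* On $(0,\infty)^d$ define the symmetric function $G(x)=F(K^{-1}\log x)$. With the derivatives of $F$ evaluated at $K^{-1}\log x$,
$$\partial_iG=\frac{\partial_iF}{Kx_i},\qquad \partial_{ij}G=\frac{\partial_{ij}F-K\delta_{ij}\,\partial_iF}{K^2x_ix_j}.$$
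So (5.1) says exactly that $F$ is convex and $G$ is concave.

Now take $x=e^{Ky}$ and $M=e^{KY/2}e^{KB}e^{KY/2}$. Then
$$F(\lambda(Y+B))\ \overset{①}{\le}\ G(\lambda(M))\ \overset{②}{\le}\ G(\operatorname{diag}(M))\ \overset{③}{\le}\ G(x)+\sum_i\partial_iG(x)\,(M_{ii}-x_i).$$
Step ① uses Fact 2.1, applied to $KY$ and $KB$, and the convexity of $F$. Step ② uses Schur's theorem and the concavity of $G$. Step ③ bounds $G$ by its tangent plane at $x$.

Since $M_{ii}=x_i[e^{KB}]_{ii}$, the right side equals $F(y)+\frac1K\sum_i\partial_iF(y)\big([e^{KB}]_{ii}-1\big)$. $\square$

## B Proof of Lemma 6.2

**Range.** Let $S=\sum_iD_i$. Clearly $f_D(y)\ge\max_iy_i$. Taking $c=\max_iy_i+S^{1/q}$ in (6.1) gives $f_D(y)\le\max_iy_i+\frac q{q-1}S^{1/q}$. The bounds on $F$ follow, because $\mathbb ES^{1/q}\le d^{1/q}$ by Jensen's inequality. Also, $F$ is symmetric because the $D_i$ are i.i.d.

**Derivatives for fixed $D$.** By the implicit function theorem, the minimizer $c$ is smooth in $y$. The derivative in $c$ vanishes at the minimizer, so $\nabla f_D=\pi$.

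Put $h_i=q\pi_i/(c-y_i)$. Then $\partial_j\pi_i=h_i(\delta_{ij}-\partial_jc)$. Summing over $i$ and using $\sum_i\pi_i=1$ gives $\partial_jc=h_j/\sum_ih_i$. Hence
$$0\ \preceq\ \nabla^2f_D=\operatorname{Diag}(h)-\frac{hh^\top}{\sum_ih_i}\ \preceq\ q\operatorname{Diag}\big(\pi_iD_i^{-1/q}\big).\tag{B.1}$$
The lower bound is Cauchy–Schwarz. The upper bound uses $1/(c-y_i)=(\pi_i/D_i)^{1/q}\le D_i^{-1/q}$.

**Averaging over $D$.** A standard Gaussian $g$ satisfies $\Pr[|g|\le t]\le t$, and $D_i$ is an average of $m$ copies of $g^2$. By convexity of $t^{-1/q}$,
$$\mathbb ED_i^{-1/q}\le\mathbb E|g|^{-2/q}\le\int_0^1t^{-2/q}\,dt=\frac q{q-2}\le2 .$$
Thus the first and second derivatives of $f_D$ have integrable bounds that do not depend on $y$. It follows that $F$ is twice continuously differentiable, with $\nabla F=\mathbb E\pi$ and $\nabla^2F=\mathbb E\nabla^2f_D$.

Finally, fix $y$ and all $D_j$ with $j\ne i$. Increasing $D_i$ increases $c$. This decreases every $\pi_j$ with $j\ne i$, so $\pi_i$ is nondecreasing in $D_i$. Apply Chebyshev's inequality in the variable $D_i$ and then average over the others:
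$$\mathbb E\big[\pi_iD_i^{-1/q}\big]\le\mathbb E\pi_i\cdot\mathbb ED_i^{-1/q}\le2\,\partial_iF .$$
Taking expectations in (B.1) now gives (5.1) with $K=2q$. $\square$

## C Proof of Theorem 1: Oblivious Adversary

Let $W_k=\mathbb E_U[X_k^{1/2}UX_k^{1/2}]\succeq0$, so that the expected gain in iteration $k$ is $A_k\bullet W_k$. Work in an orthonormal basis in which $\eta\Sigma_{k-1}=\operatorname{Diag}(y)$.

The diagonal of $X_k^{1/2}UX_k^{1/2}$ is $\pi$. Negating the $i$-th coordinate of every $u_j$ preserves the law of $U$ and the value of $c_k$, and it negates the off-diagonal entries in row $i$. These entries therefore have mean zero, and
$$W_k=\operatorname{Diag}(\mathbb E\pi)=\operatorname{Diag}(\nabla F(y)).$$

Apply Lemma 5.1 with $K=2q$ and $B=\eta A_k$. Since $0\preceq A_k\preceq I$, we have $e^{K\eta A_k}-I\preceq(e^{K\eta}-1)A_k$, so
$$F(\lambda(\eta\Sigma_k))-F(\lambda(\eta\Sigma_{k-1}))\ \le\ \frac{e^{K\eta}-1}K\,A_k\bullet W_k .$$
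Sum over $k$. Lemma 6.2 gives $F(\lambda(\eta\Sigma_T))\ge\eta\lambda_{\max}(\Sigma_T)$ and $F(0)\le\frac43e^{1/3}<2$. Using $1-\frac t2\le\frac t{e^t-1}\le1$ for $t>0$, we conclude that
$$\sum_{k=1}^TA_k\bullet W_k\ \ge\ \frac{K\eta}{e^{K\eta}-1}\Big(\lambda_{\max}(\Sigma_T)-\frac2\eta\Big)\ \ge\ (1-q\eta)\lambda_{\max}(\Sigma_T)-\frac2\eta .\tag{C.1}$$
This proves the theorem. $\square$

## D Proof of Theorem 2: Adaptive Adversary

The matrix $W_k$ is a deterministic function of $\Sigma_{k-1}$, and (C.1) holds for every sequence $A_1,\dots,A_T$. In particular, it holds for the sequence that the adaptive adversary produces.

Given the past and $A_k$, the gain $Z_k=w_k^\top A_kw_k\in[0,1]$ has mean $a_k=A_k\bullet W_k$, because $U$ is fresh. Set $\mu=\eta\log(1/p)$ and $\beta=1-e^{-\mu}$. By convexity $e^{-\mu Z_k}\le1-\beta Z_k$, so the conditional mean of $e^{\beta a_k-\mu Z_k}$ is at most 1. Therefore
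$$\mathbb E\exp\Big(\sum_k(\beta a_k-\mu Z_k)\Big)\le1 .$$
By Markov's inequality, with probability at least $1-p$,
$$\sum_kZ_k\ \ge\ \frac\beta\mu\sum_ka_k-\frac1\eta .$$
Substitute (C.1) and use $\max\{0,1-\mu/2\}\le\beta/\mu\le1$. $\square$

## E Proof of Theorem 3: Implementation

Fix $k$ and write $\eta\Sigma_{k-1}=\operatorname{Diag}(y)$ with $y_1$ largest. In both variants $U$ is independent of $\Sigma_{k-1}$. Call the iteration *good* if $D_1>e^{-q}$ and $\sum_iD_i\le e^q$. By the bound $\Pr[|g|\le t]\le t$ and Markov's inequality, this fails with probability at most $\sqrt3e^{-q/2}+de^{-q}\le p/T$. So all iterations are good with probability at least $1-p$.

**Finding $c_k$.** As in trust-region methods [13], we solve for the reciprocal of a norm. For $c>y_1$ let
$$S_a(c)=\sum_iD_i(c-y_i)^{-a},\qquad \rho=S_q^{-1/q},\qquad\text{so that}\quad\rho'=S_{q+1}S_q^{-1-1/q}.$$
Hölder's inequality gives $S_q^{1+1/q}\le S_{q+1}S_0^{1/q}$. We also have $S_{q+1}\le S_q/(c-y_1)$ and $S_q\ge D_1(c-y_1)^{-q}$. In a good iteration, it follows that
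$$1/e\le S_0^{-1/q}\le\rho'\le D_1^{-1/q}<e .$$
Since $\rho(y_1+)=0$ and $\rho(c_k)=1$, we get $1/e<c_k-y_1\le e$.

Start from $c=\eta T+e\ge c_k$ and repeat
$$c\leftarrow c-\frac{\rho(c)-1}e .$$
By the mean value theorem, each step multiplies $c-c_k$ by a number in $[0,1-e^{-2}]$. All iterates thus lie in $[c_k,\eta T+e]$, which gives the stated range of eigenvalues. After $O(\log(qT/\varepsilon))$ steps, $c-c_k\le\varepsilon/(2eq)$.

Each step takes $mq/2$ solves, because $S_q(c)=\|V(c)\|_F^2$ for
$$V(c)=m^{-1/2}(cI-\eta\Sigma_{k-1})^{-q/2}\,[u_1\ \cdots\ u_m].$$

**Accuracy.** The matrix $V=V(c_k)$ satisfies $\|V\|_F=1$ and $VV^\top=X_k^{1/2}UX_k^{1/2}$. At the final $c$, each row of $V(c)$ is the corresponding row of $V$ times a number in $[1-\varepsilon/4,1]$. So $\hat V=V(c)/\|V(c)\|_F$ satisfies $\|\hat V-V\|_F\le\varepsilon/2$, and $\hat V\hat V^\top$ is within $\varepsilon$ of $VV^\top$ in trace norm. It can be diagonalized in $O(d)$ time from the $m\times m$ matrix $\hat V^\top\hat V$.

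If the computation breaks down in a bad iteration, the player chooses any unit vector. Each mean gain in Appendices C and D then changes by at most $\varepsilon+p/T$, for a total of $\varepsilon T+p$. $\square$

## F Proof of Theorem 4: Exponential Sketch

Take $F(y)=\mathbb E\log\sum_iu_i^2e^{y_i}$ and $\pi_i=u_i^2e^{y_i}/\sum_ju_j^2e^{y_j}$. Then $\nabla F=\mathbb E\pi$ and $\nabla^2F=\mathbb E[\operatorname{Diag}(\pi)-\pi\pi^\top]$, so $F$ is 1-stable. When $\eta\Sigma_{k-1}=\operatorname{Diag}(y)$, sign symmetry again gives $\mathbb E[w_kw_k^\top]=\operatorname{Diag}(\nabla F(y))$.

Jensen's inequality gives $F(0)\le\log d$. Moreover $F(y)\ge\max_iy_i-\log4$, because $\mathbb E\log u_1^2=-\gamma-\log2>-\log4$, where $\gamma$ is Euler's constant. Repeating the summation in Appendix C with $K=1$ proves the theorem. $\square$
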